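\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}{\mathcal}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\lip}{lip}
\allowdisplaybreaks

\begin{document}
\title{Debiasing Metrized Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study learning problems that penalize unfairness through a function of an integral probability metric (IPM) between the prediction distributions of two groups. Rychener, Ta\c{s}kesen and Kuhn showed that random mini-batches yield unbiased gradient estimators if the penalty is a squared maximum mean discrepancy (MMD). We prove that neither the square nor the MMD is needed. Unbiased gradient estimators with a finite expected batch size exist for every smooth non-decreasing function of the Wasserstein distance, of an $\mc L^p$-distance with $p<\infty$, of an MMD or of an IPM with smooth test functions. If the predictions are bounded and have H\"older-regular densities, they exist for every IPM. We then determine which moments of such estimators can be kept bounded. For the $r$-th power of the $\mc L^r$-distance or of a smooth MMD, the moment of order $s$ can be bounded if and only if $s=1$, $r=2$ or $s(3-r)<2$. For the Wasserstein, Kolmogorov and total variation distances no moment of order $s>1$ can be bounded, and a squared IPM allows for a bounded variance only if it comes from an inner product. The positive results give convergence rates for stochastic gradient descent with a constant expected batch size.
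\end{abstract}
\maketitle

\section{Introduction}
Predictors that inform decisions about credit, employment or health care are often required to treat demographic groups alike. Statistical parity expresses this requirement by asking that the predictions have similar distributions in all groups, and it can be promoted by adding a distance between these distributions to the training objective. Such a penalty is not an average over individuals. Its empirical version on a mini-batch therefore has a biased gradient in general, and stochastic gradient descent (SGD) ends up solving a different problem.

Rychener, Ta\c{s}kesen and Kuhn~\cite{RTK} formulate fair learning with a penalty $\rho(\mc D_\Psi)$, where $\mc D_\Psi$ is any integral probability metric (IPM) and $\rho$ is any smooth non-decreasing function. Their main algorithmic result, the theorem on unbiased gradient estimators in \cite[\S\,4.2]{RTK}, removes the bias by means of batches of random size. It applies if $\mc D_\Psi$ is a maximum mean discrepancy (MMD) and $\rho(z)=\lambda z^2$. This excludes the Kolmogorov distance, by which statistical parity is defined, and the Wasserstein distance, by which it is often measured. We extend the theorem to these and other penalties and identify the price of the extension.

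\paragraph{\textbf{Contributions.}}
We first construct unbiased gradient estimators with a finite expected batch size for arbitrary $\rho$ and for all IPMs listed in~\cite{RTK} (Theorem~\ref{thm:main}). For the Wasserstein distance, the $\mc L^p$-distances and IPMs with smooth test functions, the data need only satisfy a moment condition. For all other IPMs it suffices that the predictions be bounded and have H\"older-regular densities of unknown order. We need no margin condition, and the optimal test function need not be unique. Next, we construct estimators whose $s$-th moment is bounded uniformly in the data distribution if the penalty is the $r$-th power of the $\mc L^r$-distance or of a smooth MMD and if
\begin{equation}\label{eq:adm}
s=1\qquad\text{or}\qquad r=2\qquad\text{or}\qquad s(3-r)<2
\end{equation}
(Theorem~\ref{thm:moments}). We prove that no estimator can go beyond~\eqref{eq:adm}, not even at the endpoint $s(3-r)=2$ and not even with an adaptive batch size. We also prove a converse of the theorem in~\cite{RTK}: among IPMs with equicontinuous test functions, only MMDs have squares that admit unbiased gradients with locally bounded variance (Theorem~\ref{thm:converse}). Finally, we extend the $\mc O(1/\sqrt T)$ convergence rate of SGD from $r=2$ to all $r\ge2$ and obtain slower rates for $1<r<2$ (Theorem~\ref{thm:sgd}).

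\paragraph{\textbf{Related work.}}
Bellemare et al.~\cite{Bellemare} show that empirical Wasserstein gradients are biased and propose the squared $\mc L^2$-distance as a remedy. Bi\'nkowski et al.~\cite{Binkowski} prove that an IPM has no unbiased estimator based on a fixed number of samples, and they point out that their argument does not rule out such estimators for squared IPMs. Fatras et al.~\cite{Fatras} obtain unbiased gradients for the expected mini-batch transport cost, which differs from the population distance. Le~\cite{Le} proves that empirical subgradients are consistent for differentiable transport costs, a class that excludes the 1-Wasserstein distance.

Our estimators rely on randomized telescoping, which is due to McLeish~\cite{McLeish} and Rhee and Glynn~\cite{RheeGlynn}. Its antithetic version has been used for smooth functions of expectations~\cite{BGP} and for gradients of smooth nested expectations~\cite{GodaKitade,Hu}, and moments of order below two appear in~\cite{SyedWang}. The case $r>1$ of Theorem~\ref{thm:moments} adapts this method. Theorem~\ref{thm:main} needs a further idea because the gradient of an IPM can be a discontinuous function of the data distribution. Our negative results descend from the sequential information inequality~\cite{Wolfowitz}. It is known that sequential unbiased estimators with suitable moments force a function of a Bernoulli parameter to be smooth~\cite{BhandariBose,CesaBianchi,NacuPeres}, and Nguyen~\cite{Nguyen} has recently found exact criteria for bounded variance and bounded expected cost for two families of scalar convex functions. We establish a local expansion that is valid for every moment order and use it to constrain the geometry of an IPM.

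Section~\ref{sec:model} introduces the model, Section~\ref{sec:results} presents the results, and Section~\ref{sec:conclusion} discusses their limitations. All proofs but one are given in the appendix.

\paragraph{\textbf{Notation.}}
The indicator of a statement $\mc S$ is $\one_{\mc S}$, the Lipschitz modulus of $f$ is $\lip(f)$, and $\sgn(0)=0$. The $j$-th unit vector is $e_j$, and $\nabla$ and $\partial_j$ denote derivatives with respect to~$\theta$. We write $C$ for finite constants whose value may change from line to line.

\section{Unfairness Penalties and Batch Estimators}\label{sec:model}
We adopt the model of~\cite{RTK}. An individual has features $X\in\mc X$, an output $Y\in\R$ and a protected attribute $A\in\{0,1\}$ with $p_a=\PP[A=a]>0$ for both values of~$a$. The hypotheses $h_\theta:\mc X\to\R$ are Borel functions indexed by an open set $\Theta\subseteq\R^d$, and $\PP^a_\theta$ is the distribution of $h_\theta(X)$ given $A=a$.

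\begin{definition}[Integral probability metric]
Let $\Psi$ be a family of Borel functions on $\R$ such that $\sup_{\psi\in\Psi}\sup_{|z|\le R}|\psi(z)-\psi(0)|<\infty$ for all $R>0$. For a signed measure $\mu$ with total mass zero, set $\|\mu\|_\Psi=\sup_{\psi\in\Psi}|\int\psi\,\dd\mu|$. The IPM generated by $\Psi$ is $\mc D_\Psi(\mathbb Q_0,\mathbb Q_1)=\|\mathbb Q_0-\mathbb Q_1\|_\Psi$.
\end{definition}

The $\mc L^p$-distance $d_p$ is the $\mc L^p$-norm of the difference of two distribution functions. It is an IPM that equals the Wasserstein distance for $p=1$ and the Kolmogorov distance for $p=\infty$. The total variation distance is generated by the indicators of the Borel sets. The MMD of a continuous positive semidefinite kernel $K$ is generated by the unit ball of the reproducing kernel Hilbert space~$\mathbb H_K$. In this case $\|\mu\|_\Psi=\|\int k\,\dd\mu\|_{\mathbb H_K}$, where $k(z)=K(z,\cdot)$ is the feature map. See \cite[\S\,3]{RTK} for details.

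Let $L\ge0$ be a loss function, and let $\rho:\R_+\to\R_+$ be continuous, non-decreasing and continuously differentiable on $(0,\infty)$. The fair learning problem is
\begin{equation}\label{eq:problem}
\min_{\theta\in\Theta}\ F(\theta)=\EE[L(h_\theta(X),Y)]+\mc U(\theta),\qquad \mc U(\theta)=\rho(\mc D(\theta)),\qquad \mc D(\theta)=\mc D_\Psi(\PP^0_\theta,\PP^1_\theta).
\end{equation}
The distribution of $(X,Y,A)$ is unknown, and we observe a stream of independent samples from it. Under the usual conditions for interchanging gradients and expectations, any fixed number of samples gives an unbiased gradient of the expected loss. We can thus concentrate on the penalty.

\begin{definition}[Batch estimator]
A batch estimator is a pair $(N,G)$. The batch size $N\ge0$ is an almost surely finite stopping time of the filtration generated by an independent random seed and the samples, and $G\in\R^d$ is a measurable function of the seed and the first $N$ samples. Both may depend on $\theta$, the hypotheses, $\Psi$ and $\rho$, but not on the data distribution. The estimator is \emph{unbiased} if $\EE\|G\|<\infty$ and $\EE[G]=\nabla\mc U(\theta)$.
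\end{definition}

\begin{assumption}[Lipschitz continuity and moments]\label{ass:lip}
For each $x$, the map $\theta\mapsto h_\theta(x)$ is $\Lambda(x)$-Lipschitz. The random variables $\Lambda(X)$ and $h_\theta(X)$, $\theta\in\Theta$, have finite fifth moments.
\end{assumption}

\begin{definition}[Regular parameter]
Let $X'$ be an independent copy of $X$. We call $\theta$ \emph{regular} if the maps $\theta'\mapsto h_{\theta'}(X)$ and $\theta'\mapsto|h_{\theta'}(X)-h_{\theta'}(X')|$ are almost surely differentiable at~$\theta$.
\end{definition}

The second requirement says that tied predictions have equal gradients. It is void if $h_\theta(X)$ has no atoms, and it is already needed to differentiate the empirical squared $\mc L^2$-distance term by term. By the theorems of Rademacher and Fubini, Assumption~\ref{ass:lip} implies that almost every $\theta$ is regular. In particular, discrete features and non-smooth hypotheses are allowed.

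\section{Stochastic Approximation of Fair Learning Problems}\label{sec:results}
\subsection{Unbiased Gradient Estimators}
Our first theorem holds for every regularization function $\rho$ as above.

\begin{theorem}[Unbiased gradient estimators for general IPMs]\label{thm:main}
Fix $\theta\in\Theta$, $\varepsilon>0$ and one of the following cases.
\begin{enumerate}
\item[(a)] $\mc D_\Psi=d_p$ for some $p\in[1,\infty)$.
\item[(b)] $\mc D_\Psi$ is an MMD, $\EE[K(h_{\theta'}(X),h_{\theta'}(X))]<\infty$ for all $\theta'$, and $\theta'\mapsto K(h_{\theta'}(X),h_{\theta'}(X'))$ is almost surely differentiable at $\theta$ and Lipschitz on a fixed neighborhood of $\theta$ with an integrable modulus.
\item[(c)] All $\psi\in\Psi$ are differentiable, and $\sup_{\psi\in\Psi}(\|\psi'\|_{\mc L^\infty}+\lip(\psi'))<\infty$.
\item[(d)] $\Psi$ is uniformly bounded, $\PP^a_{\theta'}$ has a density $f^a_{\theta'}$ for all $\theta'$ near $\theta$, and there are $\alpha\in(0,1]$, $C<\infty$ and $\dot f^a_j\in\mc L^1$ such that
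\[
\|f^a_{\theta'}(\cdot+b)-f^a_{\theta'}\|_{\mc L^1}\le C|b|^\alpha\quad\text{and}\quad \|f^a_{\theta+te_j}-f^a_\theta-t\dot f^a_j\|_{\mc L^1}\le C|t|^{1+\alpha}
\]
for all $a$, $j$ and $b\in\R$, all $\theta'$ near $\theta$ and all $t$ near $0$. The constants need not be known.
\end{enumerate}
Then there is a batch estimator with $\EE[N]\le\varepsilon/(p_0p_1)$ that is unbiased whenever Assumption~\ref{ass:lip} and the conditions of the chosen case hold, $\theta$ is regular, and $\mc U$ is differentiable at $\theta$.
\end{theorem}

The theorem of~\cite{RTK} corresponds to case~(b) with $\rho(z)=\lambda z^2$, where our additional moment conditions are not needed. Case~(a) includes the Wasserstein distance, and case~(c) includes adversarial penalties defined by smooth neural networks with bounded weights and bounded first and second derivatives of the activations. Case~(d) includes the Kolmogorov and total variation distances. If all predictions lie in a known interval $[-R,R]$, then it includes \emph{every} IPM, because $\psi$ may be replaced by $(\psi-\psi(0))\one_{[-R,R]}$ without changing~$\mc D$.

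We briefly explain the construction in cases~(c) and~(d). Let $\mu=\PP^0_\theta-\PP^1_\theta$, and let $v$ be its derivative with respect to $\theta_j$. The numbers
\begin{equation}\label{eq:gl}
g_l=\|l\mu+v\|_\Psi-l\|\mu\|_\Psi,\qquad l=1,2,\dots,
\end{equation}
converge to the right derivative of $\mc D$ in direction $e_j$. We have no control over the speed of convergence. However, the triangle inequality shows that the convergence is \emph{monotone}, so the increments of $g_l$ are absolutely summable. Moreover, $g_l$ is only $\mc O(l)$-Lipschitz in $(\mu,v)$, and thus $2^l$ samples determine it up to a summable error. These two facts suffice for randomized telescoping. The factor $\rho'(\mc D(\theta))$ is handled by a second monotone approximation.

\subsection{Moment Bounds}
Convergence guarantees for SGD require more than integrability. We call a pair $(r,s)\in[1,\infty)^2$ \emph{admissible} if it satisfies~\eqref{eq:adm}.

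\begin{theorem}[Estimators with bounded moments]\label{thm:moments}
Suppose that Assumption~\ref{ass:lip} holds with a constant $\Lambda$, that $\rho(z)=\lambda z^r$ with $\lambda>0$, and that either
\begin{enumerate}
\item[(i)] $\mc D_\Psi=d_r$, or
\item[(ii)] $\mc D_\Psi$ is an MMD whose feature map is bounded and has a bounded Lipschitz continuous derivative.
\end{enumerate}
If $(r,s)$ is admissible, then there is a batch estimator that is unbiased at every regular $\theta$ at which $\mc U$ is differentiable and that satisfies
\[
\EE[N]\le 1/(p_0p_1)\qquad\text{and}\qquad \EE\|G\|^s\le C(\lambda\Lambda)^s .
\]
The constant $C$ depends only on $r$, $s$ and, in case~(ii), the kernel.
\end{theorem}

Case~(ii) covers the Gaussian kernel, for example. In both cases the variance is bounded for all $r\ge2$, uniformly in the data distribution, the parameter and the dimension~$d$.

\subsection{Impossibility Results}
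The restrictions in Theorems~\ref{thm:main} and~\ref{thm:moments} are already necessary for linear hypotheses and smooth data. Consider $\mc X=\R\times\{-1,0,1\}$, $\Theta=\R$ and $h_\theta(x)=x_1+\theta x_2$. Let $\mc P_0$ be the convex set of all distributions under which $p_0=p_1=\frac12$, $Y=0$, and $X_1$ has an infinitely differentiable, compactly supported density given $(A,X_2)$. Under each of them, Assumption~\ref{ass:lip} holds with $\Lambda=1$, and every parameter is regular.

\begin{definition}[Stable penalty]
The penalty $\rho(\mc D_\Psi)$ is \emph{$s$-stable} if, in this model and at $\theta=0$, there is a batch estimator such that $\EE_\PP[N]<\infty$ for all $\PP\in\mc P_0$, the moment $\EE_\PP|G|^s$ is bounded on every closed line segment in $\mc P_0$, and $\EE_\PP[G]=\mc U'(0)$ for all $\PP\in\mc P_0$ for which this derivative exists.
\end{definition}

Stability is much weaker than the conclusion of Theorem~\ref{thm:moments}. Below, $\mc V$ denotes the space of infinitely differentiable, compactly supported functions on $\R$ with integral zero, which we view as signed measures.

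\begin{theorem}[Necessary conditions for bounded moments]\label{thm:converse}
Let $\rho(\mc D_\Psi)$ be $s$-stable for some $s\in(1,\infty)$.
\begin{enumerate}
\item[(a)] If $\rho(z)=\lambda z^r$ with $\lambda>0$ and $r\ge1$, and if $\|\cdot\|_\Psi$ is not identically zero on $\mc V$, then $(r,s)$ is admissible.
\item[(b)] If $\rho$ is strictly increasing, then $\mc D_\Psi$ is not the Wasserstein, Kolmogorov or total variation distance. If in addition $\mc D_\Psi=d_p$ with $1<p<\infty$, then $(p,s)$ is admissible.
\item[(c)] If $s\ge2$ and $\limsup_{z\downarrow0}\rho'(z)/z>0$, then $\|\cdot\|_\Psi$ satisfies the parallelogram law on $\mc V$. If in addition $\Psi$ is equicontinuous, then $\mc D_\Psi$ coincides with an MMD on all compactly supported distributions.
\end{enumerate}
\end{theorem}

Part~(c) applies to $\rho(z)=\lambda z^2$. Hence, what singles out the squared MMDs of~\cite{RTK} among the squared IPMs is the bounded variance of their unbiased gradients. Other IPMs can attain a bounded variance only if $\rho$ is flatter than a quadratic at zero. For example, $d_3^2$ is not $2$-stable, whereas $d_3^3$ is $s$-stable for every~$s$. Part~(b) shows that no strictly increasing regularization function gives better moments for $d_p$ than~$z^p$. Table~\ref{tab:moments} collects the resulting classification.

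\begin{table}[h]
\caption{Exact range of the orders $s>1$ for which a penalty is $s$-stable. The MMD is as in Theorem~\ref{thm:moments}(ii) and has a non-constant feature map.}\label{tab:moments}
\begin{tabular}{lll}
\toprule
IPM & Regularization function & Orders $s>1$\\\midrule
Wasserstein, Kolmogorov, total variation & any strictly increasing $\rho$ & none\\
MMD & $\lambda z$ & none\\
$d_r$ or MMD & $\lambda z^r$ with $1<r<3$, $r\ne2$ & $s<2/(3-r)$\\
$d_r$ or MMD & $\lambda z^r$ with $r=2$ (see~\cite{RTK}) or $r\ge3$ & all\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence of Stochastic Gradient Descent}
Consider the iteration $\theta_{t+1}=\theta_t-\gamma G_t$, where $G_t$ is the sum of the loss gradient at one sample and the estimator of Theorem~\ref{thm:moments}, both computed at $\theta_t$ from fresh data. One step uses at most $1+1/(p_0p_1)$ samples in expectation.

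\begin{theorem}[Convergence rate of SGD]\label{thm:sgd}
In the setting of Theorem~\ref{thm:moments}, let $\Theta=\R^d$, and let $(r,s)$ be admissible with $s\in(1,2]$. Suppose that $F$ is finite, that $\nabla h_\theta(x)$ is Lipschitz in $\theta$ uniformly in $x$, and that $\partial_{\hat y}L(\hat y,y)$ is bounded and Lipschitz in $\hat y$ uniformly in $y$. In case~(i), suppose also that the distributions $\PP^a_\theta$ have densities bounded uniformly in~$\theta$. Then there is $C<\infty$ such that
\[
\frac1T\sum_{t=1}^T\EE\|\nabla F(\theta_t)\|^2\le\frac{F(\theta_1)-\inf F}{\gamma T}+C\gamma^{s-1}\qquad\forall\gamma>0,\ \forall T\in\mathbb N.
\]
The stepsize $\gamma=T^{-1/s}$ thus gives the rate $\mc O(T^{-(1-1/s)})$. For $r\ge2$ one may take $s=2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Admissibility implies $r>1$. In case~(i) every parameter is regular, and in case~(ii) the proof of Theorem~\ref{thm:moments} uses only the differentiability of $h_\theta(X)$. Thus $\nabla\mc U$ exists everywhere and is given by \eqref{eq:grad-p} or~\eqref{eq:grad-mmd} up to the factor $\lambda$, and $G_t$ is conditionally unbiased with a bounded $s$-th moment. The map $\Phi_r$ in these formulas is H\"older continuous of order $\min\{r-1,1\}$ on bounded sets, and its argument is bounded and Lipschitz in~$\theta$. In case~(i) the latter holds because $\PP[h_\theta(X)\le h_\theta(x)\,|\,A=a]$ is $2\Lambda B$-Lipschitz in $\theta$ if the densities are bounded by~$B$. All other factors are bounded and Lipschitz. Hence $\nabla F$ is bounded and H\"older continuous of order $\min\{r-1,1\}$. This order is at least $s-1$, since either $r=2$ or $r-1>2-2/s\ge s-1$. Therefore $\nabla F$ is also $(s-1)$-H\"older continuous, which yields
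\[
F(\theta_{t+1})\le F(\theta_t)-\gamma\langle\nabla F(\theta_t),G_t\rangle+C\gamma^s\|G_t\|^s.
\]
As in the standard analysis~\cite{GhadimiLan}, the claim follows by taking expectations and summing over~$t$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
Random batch sizes remove the gradient bias of IPM penalties in great generality, and the geometry of the penalty determines how heavy the tails of the estimator must be. Some limitations remain. We count samples and not arithmetic operations, and cases~(c) and~(d) of Theorem~\ref{thm:main} require the evaluation of a supremum over~$\Psi$. For the Wasserstein, Kolmogorov and total variation distances we do not claim that SGD converges. Indeed, Theorem~\ref{thm:converse} shows that the moment bounds on which the usual proofs rest are unavailable without further restrictions on the data. The penalties $d_p^p$ with large $p$ offer an alternative, since their gradient estimators have bounded moments of any prescribed order and $d_p$ tends to the Kolmogorov distance as $p\to\infty$. We have not assessed their numerical performance.

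\appendix
\section*{Appendix}
Appendix~\ref{app:aux} develops the debiasing tools and a gradient formula for the $\mc L^p$-distances. Appendix~\ref{app:proofs} proves Theorems~\ref{thm:main}--\ref{thm:converse}.

\section{Auxiliary Results}\label{app:aux}
By waiting alternately for a sample of class $0$ and a sample of class $1$, we obtain independent copies of a \emph{pair} $(X^0,X^1)\sim\PP_{X|A=0}\otimes\PP_{X|A=1}$. We write $Z^a=h_\theta(X^a)$. A pair costs $1/p_0+1/p_1=1/(p_0p_1)$ samples in expectation. All of our estimators use a number $M$ of pairs that is determined by the seed, so that $\EE[N]=\EE[M]/(p_0p_1)$.

We call a function of the data distribution \emph{estimable} if it is the mean of an integrable estimator of this kind with $\EE[M]<\infty$. Sums and products of estimable quantities are estimable, because they can be estimated with independent seeds and separate pairs. We may also \emph{thin} an estimator: with probability $\eta$ we run it and divide its output by $\eta$, and otherwise we return zero. This preserves the mean, multiplies $\EE[M]$ by $\eta$ and multiplies the $s$-th moment by~$\eta^{1-s}$. In Theorems~\ref{thm:main} and~\ref{thm:moments} it is therefore enough to achieve $\EE[M]<\infty$.

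The first lemma is the single-term estimator of~\cite{RheeGlynn} in a form that needs only first moments.

\begin{lemma}[Randomized telescoping]\label{lem:tel}
Let $\hat g_l$, $l\ge1$, be statistics of $2^l$ pairs with values in a separable Hilbert space, let $g_l\to g$ be deterministic, and set $\hat g_0=g_0=0$. If
\[
B=\sum_{l\ge1}\|g_l-g_{l-1}\|+2\sum_{l\ge1}\EE\|\hat g_l-g_l\|<\infty,
\]
then $g$ has an unbiased estimator $G$ with $\EE\|G\|\le B$ and $\EE[M]=4$ that depends only on the statistics~$\hat g_l$.
\end{lemma}
\begin{proof}
Draw a level $J$ with $\PP[J=l]=\pi_l=2\cdot3^{-l}$, and set $G=(\hat g_J-\hat g_{J-1})/\pi_J$. Then $\EE[2^J]=4$ and $\EE\|G\|=\sum_l\EE\|\hat g_l-\hat g_{l-1}\|\le B$. Fubini's theorem gives $\EE[G]=\lim_l\EE[\hat g_l]=g$.
\end{proof}

\begin{lemma}[Semicontinuous transformations]\label{lem:lsc}
Let $\kappa:\R\to\R_+$ be lower semi-continuous, and let $\hat\xi_l$ be real statistics of $2^l$ pairs with $B'=\sum_{l\ge1}l\,\EE|\hat\xi_l-\xi|<\infty$ for some $\xi\in\R$. Then $\kappa(\xi)$ has an unbiased estimator with $\EE|G|\le\kappa(\xi)+2B'$ and $\EE[M]=4$.
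\end{lemma}
\begin{proof}
The Pasch--Hausdorff envelopes $\kappa_l(z)=\inf_{z'}\{\kappa(z')+l|z-z'|\}$ are non-negative and $l$-Lipschitz, and they increase pointwise to $\kappa$. Apply Lemma~\ref{lem:tel} with $g_l=\kappa_l(\xi)$ and $\hat g_l=\kappa_l(\hat\xi_l)$.
\end{proof}

Continuity has been reported as necessary for unbiased estimability in sequential Bernoulli experiments~\cite{BhandariBose}. Lemma~\ref{lem:lsc} with $\kappa(z)=\one_{z>0}$ shows that no such restriction applies to randomized estimators that are merely integrable. Lemma~\ref{lem:expansion} below recovers continuity when a moment of order $s>1$ is locally bounded.

On any Hilbert space, define $\Phi_r(x)=r\|x\|^{r-2}x$ for $x\ne0$ and $\Phi_r(0)=0$. This is the gradient of $\|x\|^r$ unless $r=1$ and $x=0$.

\begin{lemma}[Estimating $\Phi_r$]\label{lem:phi}
Let $\xi$ be a function of one pair with values in a separable Hilbert space, with $\|\xi\|\le B$ and mean~$m$. If $(r,s)$ is admissible, then $\Phi_r(m)$ has an unbiased estimator $\Gamma$ such that $\EE[M]$ and $\EE\|\Gamma\|^s$ are bounded by constants that depend only on $r$, $s$ and~$B$.
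\end{lemma}
\begin{proof}
Let $\bar\xi_l$ be the average of $2^l$ copies of $\xi$, so that $\EE\|\bar\xi_l-m\|\le B2^{-l/2}$. For $r=2$ take $\Gamma=2\xi$. For $r=1$ we have $s=1$. Let $P$ be the projection onto the unit ball, and set $g_l=P(lm)$ and $\hat g_l=P(l\bar\xi_l)$. The points $g_l$ move monotonically along the segment from $0$ to $\Phi_1(m)$, and $\EE\|\hat g_l-g_l\|\le Bl2^{-l/2}$. Thus Lemma~\ref{lem:tel} applies.

In the remaining cases $r>1$ and $s(3-r)<2$, so that $\alpha=\min\{r-1,2\}$ satisfies $s-1<s\alpha/2$. We claim that
\begin{equation}\label{eq:midpoint}
\big\|\Phi_r\big(\tfrac{x+y}2\big)-\tfrac12\Phi_r(x)-\tfrac12\Phi_r(y)\big\|\le C\|x-y\|^\alpha\qquad\text{if }\|x\|,\|y\|\le B.
\end{equation}
Put $\delta=\|x-y\|\le2B$. If $\|\frac{x+y}2\|\le\delta$, then all three points have norm at most $3\delta/2$, and the left side is at most $C\delta^{r-1}\le C\delta^\alpha$. Otherwise every point $u$ between $x$ and $y$ satisfies $\delta/2\le\|u\|\le B$. The second derivative of $\Phi_r$ at $u$ has norm at most $C\|u\|^{r-3}\le C\delta^{\alpha-2}$, and \eqref{eq:midpoint} follows from Taylor's formula.

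We now use the antithetic differences of~\cite{BGP}. Let $\Delta_0=\Phi_r(\bar\xi_0)$ and $\Delta_l=\Phi_r(\bar\xi_l)-\frac12\Phi_r(\bar\xi_l')-\frac12\Phi_r(\bar\xi_l'')$, where $\bar\xi'_l$ and $\bar\xi_l''$ are the averages over the two halves of the sample. Then $\sum_{l=0}^n\EE[\Delta_l]=\EE[\Phi_r(\bar\xi_n)]\to\Phi_r(m)$. The difference $\bar\xi_l'-\bar\xi_l''$ is an average of $2^{l-1}$ independent, symmetric and bounded vectors. The Kahane--Khintchine inequality and~\eqref{eq:midpoint} thus give $\EE\|\Delta_l\|^s\le C2^{-ls\alpha/2}$. Choose $\beta>1$ with $\beta(s-1)<s\alpha/2$, draw $J\ge0$ with probabilities $\pi_l\propto2^{-\beta l}$, and set $\Gamma=\Delta_J/\pi_J$. Both $\EE[M]=\sum_l\pi_l2^l$ and $\EE\|\Gamma\|^s=\sum_l\pi_l^{1-s}\EE\|\Delta_l\|^s$ are bounded by convergent geometric series, and $\EE[\Gamma]=\Phi_r(m)$.
\end{proof}

We next differentiate the $\mc L^p$-distances without assuming densities. Let $F_a$ and $Q_a$ be the distribution function and the left-continuous quantile function of $\PP^a_\theta$; we add a subscript when $\theta$ varies. Set $\tilde F_a(z,\tau)=(1-\tau)F_a(z-)+\tau F_a(z)$ and $\tilde D=\tilde F_0-\tilde F_1$. If $\tau$ is uniform on $(0,1)$ and independent of the data, then $U_a=\tilde F_a(Z^a,\tau)$ is uniform on $(0,1)$, and $Q_a(U_a)=Z^a$ almost surely~\cite{Ruschendorf}. Define
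\begin{align}
g^{(p)}&=\EE\big[\Phi_p(\tilde D(Z^1,\tau))\nabla h_\theta(X^1)-\Phi_p(\tilde D(Z^0,\tau))\nabla h_\theta(X^0)\big]\qquad\text{for }p>1,\label{eq:grad-p}\\
g^{(1)}&=\sum_{a\in\{0,1\}}\EE\big[\big(\one_{F_{1-a}(Z^a-)>U_a}-\one_{U_a>F_{1-a}(Z^a)}\big)\nabla h_\theta(X^a)\big].\label{eq:grad-1}
\end{align}

\begin{proposition}[Gradients of $\mc L^p$-distances]\label{prop:lp}
Let Assumption~\ref{ass:lip} hold, let $\theta$ be regular, and let $\mc D_\Psi=d_p$ with $p\in[1,\infty)$.
\begin{enumerate}
\item[(i)] If $p>1$, then $\mc D^p$ is differentiable at $\theta$ with gradient $g^{(p)}$. If $p=1$, then $\mc D$ is Lipschitz, and its gradient at $\theta$ equals $g^{(1)}$ if it exists.
\item[(ii)] If $(p,s)$ is admissible, then $g^{(p)}$ has an unbiased estimator with $\EE[M]\le C$ and $\EE\|G\|^s\le C\sum_a\EE[\Lambda(X^a)^s]$, where $C$ depends only on $p$ and $s$.
\end{enumerate}
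\end{proposition}
\begin{proof}
Let $\nu=c_0\PP_{X|A=0}+c_1\PP_{X|A=1}$ with $c_0,c_1\in\R$, and let $\tilde F_\nu=c_0\tilde F_0+c_1\tilde F_1$. We first show that, for all $n\ge1$,
\begin{equation}\label{eq:max}
\nabla\int\max_{i\le n}h_\theta(x_i)\,\dd\nu^{\otimes n}=n\int\!\!\int_0^1\tilde F_\nu(h_\theta(x),\tau)^{n-1}\,\nabla h_\theta(x)\,\dd\tau\,\nu(\dd x).
\end{equation}
By regularity, for $|\nu|^{\otimes n}$-almost all $(x_1,\dots,x_n)$ the functions $h_\theta(x_i)$ are differentiable at $\theta$, and those with equal values have equal gradients. Their maximum is then differentiable, with the gradient of any maximizer. By dominated convergence we may differentiate under the integral. Attach independent uniform labels $\tau_i$ to the points, and select the maximizer for which $(h_\theta(x_i),\tau_i)$ is lexicographically largest. The labeled points that precede $(x,\tau)$ have mass $\tilde F_\nu(h_\theta(x),\tau)$ under the product of $\nu$ and the uniform distribution. Symmetry and Fubini's theorem now give~\eqref{eq:max}.

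For $\varphi\in C^1([-1,1])$ with $\varphi(0)=0$, define $V_\varphi(\theta)=\int\varphi(F_{0,\theta}(z)-F_{1,\theta}(z))\,\dd z$. With $\bar\Lambda=\sum_a\EE[\Lambda(X^a)]$ we have
\begin{equation}\label{eq:lipV}
|V_\varphi(\theta')-V_\varphi(\theta)|\le\lip(\varphi)\sum_a\|F_{a,\theta'}-F_{a,\theta}\|_{\mc L^1}\le\lip(\varphi)\,\bar\Lambda\,\|\theta'-\theta\|.
\end{equation}
Take $(c_0,c_1)=(1,-1)$. Then $(F_0-F_1)^n$ is the distribution function of the image of $\nu^{\otimes n}$ under $\max_ih_\theta(x_i)$. This image has mass zero and a finite first moment, and hence $\int(F_0-F_1)^n\,\dd z=-\int\max_ih_\theta(x_i)\,\dd\nu^{\otimes n}$. By~\eqref{eq:max}, every polynomial $\varphi$ with $\varphi(0)=0$ thus satisfies
\[
\nabla V_\varphi(\theta)=-\int\!\!\int_0^1\varphi'(\tilde D(h_\theta(x),\tau))\,\nabla h_\theta(x)\,\dd\tau\,\nu(\dd x).
\]
The right side and, by~\eqref{eq:lipV}, the difference quotients of $V_\varphi$ are linear in $\varphi$ and bounded by $\bar\Lambda\|\varphi'\|_{\mc L^\infty}$. Uniform approximation of $\varphi'$ by polynomials therefore extends both the differentiability and the formula to all $\varphi$ as above. The choice $\varphi(u)=|u|^p$ proves~(i) for $p>1$.

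Now let $p=1$. The estimate~\eqref{eq:lipV} also holds for $\varphi(u)=|u|$, so $\mc D$ is Lipschitz. For $\nu=\PP_{X|A=a}$, the integral on the left of~\eqref{eq:max} equals $n\int_0^1u^{n-1}Q_a(u)\,\dd u$. Hence
\[
\nabla\int_0^1\sigma(u)Q_{a,\theta}(u)\,\dd u=\EE[\sigma(U_a)\nabla h_\theta(X^a)]
\]
for all polynomials $\sigma$. The quantile coupling minimizes the mean squared distance, which gives $\|Q_{a,\theta'}-Q_{a,\theta}\|_{\mc L^2}\le\EE[\Lambda(X^a)^2]^{1/2}\|\theta'-\theta\|$. As $U_a$ is uniform, the same approximation argument extends the identity to all $\sigma\in\mc L^2(0,1)$. Choose $\sigma=\sgn(Q_{0,\theta}-Q_{1,\theta})$. Then
\[
\mc D(\theta')=\int_0^1|Q_{0,\theta'}-Q_{1,\theta'}|\,\dd u\ge\int_0^1\sigma\cdot(Q_{0,\theta'}-Q_{1,\theta'})\,\dd u,
\]
with equality at $\theta'=\theta$. If $\mc D$ is differentiable at $\theta$, the two sides have the same gradient there, namely $\sum_a\EE[\sgn(Z^a-Q_{1-a}(U_a))\nabla h_\theta(X^a)]$. For any distribution function $F$ with quantile function $Q$, we have $Q(u)>z$ if and only if $u>F(z)$. Moreover, $Q(u)<z$ if and only if $F(z-)>u$, unless $u$ is one of the countably many values that $F$ takes on a whole interval. Since $U_a$ avoids these values almost surely, the gradient equals~$g^{(1)}$.

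To prove~(ii), draw one pair and $\tau$, and condition on them. Each of the numbers $\tilde D(Z^a,\tau)$, $F_{1-a}(Z^a-)-U_a$ and $U_a-F_{1-a}(Z^a)$ is then the mean of a known $[-1,1]$-valued function of a fresh pair. Estimate the scalar factors in~\eqref{eq:grad-p} by Lemma~\ref{lem:phi}, and those in~\eqref{eq:grad-1} by Lemma~\ref{lem:lsc} with $\kappa(z)=\one_{z>0}$ and sample means~$\hat\xi_l$. These estimators are conditionally unbiased, and their conditional $s$-th moments are bounded by a constant. The claim follows because $\|\nabla h_\theta(x)\|\le\Lambda(x)$.
\end{proof}

\section{Proofs}\label{app:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=p$ in case~(a), $q=2$ in case~(b), and $q=1$ in cases~(c) and~(d). Define $\kappa(z)=\rho'(z)/(qz^{q-1})$ for $z>0$ and $\kappa(z)=0$ for $z\le0$. This function is non-negative and lower semi-continuous. In each case we will find statistics $\hat{\mc D}_l$ of $2^l$ pairs with
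\begin{equation}\label{eq:Dhat}
\sum_{l\ge1}l\,\EE|\hat{\mc D}_l-\mc D(\theta)|<\infty
\end{equation}
and an estimable vector $g$. For the Wasserstein distance in case~(a) we take $g=g^{(1)}$. Otherwise $g$ is the vector of right partial derivatives of $\mc D^q$ at $\theta$, which we show to exist.

This suffices. Indeed, if $\mc U$ is differentiable at $\theta$, then
\begin{equation}\label{eq:chain}
\nabla\mc U(\theta)=\kappa(\mc D(\theta))\,g.
\end{equation}
If $\mc D(\theta)=0$, then $\theta$ minimizes $\mc U$, and both sides vanish. If $\mc D(\theta)>0$, then \eqref{eq:chain} is the chain rule, except for the Wasserstein distance. For this distance, either $\rho'(\mc D(\theta))=0$, and both sides vanish because $\mc D$ is Lipschitz, or $\rho$ has a differentiable local inverse, so that $\mc D$ is differentiable at $\theta$ and Proposition~\ref{prop:lp}(i) applies. By~\eqref{eq:Dhat} and Lemma~\ref{lem:lsc}, the factor $\kappa(\mc D(\theta))$ is estimable. Hence so is the product~\eqref{eq:chain}, and thinning gives the bound on~$\EE[N]$.

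We need one sampling estimate. Let $\hat\EE_l$ denote the empirical mean over $2^l$ pairs, and let $H_z=(z,\infty)$ for $z\ge0$ and $H_z=(-\infty,z]$ for $z<0$. If $W=1$ or $W=\partial_jh_\theta(X^a)$, then $\EE[W^2(1+|Z^a|)^3]<\infty$ by Assumption~\ref{ass:lip} and H\"older's inequality. Therefore
\begin{equation}\label{eq:tail}
\EE\int\big|(\hat\EE_l-\EE)[W\one_{Z^a\in H_z}]\big|\,\dd z\le2^{-l/2}\int\EE[W^2\one_{|Z^a|\ge|z|}]^{1/2}\,\dd z\le C2^{-l/2}\int\frac{\dd z}{(1+|z|)^{3/2}}\le C2^{-l/2}.
\end{equation}

\emph{Case (a).} Let $\hat{\mc D}_l$ be the distance between the two empirical distributions of the predictions. By~\eqref{eq:tail} with $W=1$, each of them has expected $d_1$-distance at most $C2^{-l/2}$ from its population counterpart. As $d_p\le d_1^{1/p}$, Jensen's inequality gives~\eqref{eq:Dhat}. Proposition~\ref{prop:lp} with $s=1$ shows that $g=g^{(p)}$ is as required.

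\emph{Case (b).} Let $\hat{\mc D}_l=\|\hat\EE_l[k(Z^0)-k(Z^1)]\|_{\mathbb H_K}$. As $k(Z^a)$ is square integrable, the expected error is at most $C2^{-l/2}$. For two independent pairs we have $\mc D^2(\theta)=\EE[K(Z^0_1,Z^0_2)+K(Z_1^1,Z_2^1)-2K(Z^0_1,Z^1_2)]$. By dominated convergence, the gradient of the integrand is an unbiased estimator of $g=\nabla\mc D^2(\theta)$, as in~\cite{RTK}.

\emph{Cases (c) and (d).} We regard $\mu_\theta=\PP^0_\theta-\PP_\theta^1$ as the bounded function $\psi\mapsto\int\psi\,\dd\mu_\theta$ on $\Psi$, and we write $\|\cdot\|_\Psi$ for the supremum norm of any bounded function on~$\Psi$. Fix $j$, and put $\mu=\mu_\theta$. We show below that there are a bounded function $v$ on $\Psi$ and statistics $\hat\mu_l$ and $\hat v_l$ of $2^l$ pairs with
\begin{equation}\label{eq:tangent}
\|\mu_{\theta+te_j}-\mu-tv\|_\Psi=o(t)\qquad\text{and}\qquad\sum_{l\ge1}l\,\EE\big[\|\hat\mu_l-\mu\|_\Psi+\|\hat v_l-v\|_\Psi\big]<\infty.
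\end{equation}
All norms that involve these statistics are measurable, because they are suprema of continuous functions of finitely many predictions and their derivatives.

Given~\eqref{eq:tangent}, the statistics $\hat{\mc D}_l=\|\hat\mu_l\|_\Psi$ satisfy~\eqref{eq:Dhat}. Moreover, $\mc D(\theta+te_j)=\|\mu+tv\|_\Psi+o(t)$, and $t\mapsto\|\mu+tv\|_\Psi$ is convex. Thus the right partial derivative of $\mc D$ exists and is the limit of the numbers $g_l$ in~\eqref{eq:gl}. By the triangle inequality, $g_{l+1}\le g_l$ and $|g_l|\le\|v\|_\Psi$ for $l\ge1$. With $g_0=0$ we obtain $\sum_l|g_l-g_{l-1}|\le3\|v\|_\Psi$. The statistics $\hat g_l=\|l\hat\mu_l+\hat v_l\|_\Psi-l\|\hat\mu_l\|_\Psi$ satisfy
\[
|\hat g_l-g_l|\le2l\|\hat\mu_l-\mu\|_\Psi+\|\hat v_l-v\|_\Psi.
\]
Lemma~\ref{lem:tel} therefore shows that the right partial derivative is estimable. It remains to verify~\eqref{eq:tangent}.

In case~(c), set $W^a=\partial_jh_\theta(X^a)$ and $v(\psi)=\EE[\psi'(Z^0)W^0-\psi'(Z^1)W^1]$. Uniformly in $\psi\in\Psi$,
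\[
\big|\psi(h_{\theta+te_j}(X^a))-\psi(Z^a)-t\psi'(Z^a)W^a\big|\le C\big|h_{\theta+te_j}(X^a)-Z^a-tW^a\big|+Ct^2\Lambda(X^a)^2.
\]
The right side has expectation $o(t)$ by dominated convergence. Let $\hat\mu_l$ and $\hat v_l$ be the empirical versions of $\mu$ and~$v$. Every Lipschitz function $\chi$ satisfies $\chi(z')=\chi(0)+\int\sgn(z)\chi'(z)\one_{z'\in H_z}\,\dd z$. Apply this identity to $\chi=\psi$ and to $\chi=\psi'$. The constant term contributes no error in the first instance and an expected error of at most $C\sum_a\EE|(\hat\EE_l-\EE)[W^a]|\le C2^{-l/2}$ in the second. The integral terms are controlled by~\eqref{eq:tail}. Hence both expected errors in~\eqref{eq:tangent} are at most $C2^{-l/2}$.

In case~(d) we have $\|\cdot\|_\Psi\le C\|\cdot\|_{\mc L^1}$, and the first part of~\eqref{eq:tangent} holds with $v=\dot f^0_j-\dot f^1_j$. Define
\[
\hat f^a_{l,\theta'}(z)=b_l^{-1}\,\hat\EE_l\big[\one_{h_{\theta'}(X^a)\in[z,z+b_l]}\big],\qquad b_l=2^{-l/4}.
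\]
Uniformly for $\theta'$ near $\theta$, the bias of this density estimator has $\mc L^1$-norm at most $Cb_l^\alpha$, and its standard deviation at $z$ is at most $b_l^{-1}2^{-l/2}\PP^a_{\theta'}([z,z+1])^{1/2}\le C2^{-l/4}(1+|z|)^{-3/2}$. Hence $\hat\mu_{l,\theta'}=\hat f^0_{l,\theta'}-\hat f^1_{l,\theta'}$ satisfies $\EE\|\hat\mu_{l,\theta'}-\mu_{\theta'}\|_\Psi\le C2^{-\alpha l/4}$. Choose $t_0>0$ with $\theta+[0,t_0]e_j\subseteq\Theta$, and set
\[
t_l=t_02^{-\sqrt l},\qquad\hat\mu_l=\hat\mu_{l,\theta},\qquad\hat v_l=(\hat\mu_{l,\theta+t_le_j}-\hat\mu_{l,\theta})/t_l.
\]
Then $\EE\|\hat v_l-v\|_\Psi$ is finite for all $l$ and at most $C(2^{-\alpha\sqrt l}+2^{\sqrt l-\alpha l/4})$ for large~$l$. This proves~\eqref{eq:tangent} for every $\alpha>0$, with statistics that do not depend on~$\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Case~(i) follows from Proposition~\ref{prop:lp} and thinning. In case~(ii) we have $\mc D(\theta)=\|m_\theta\|_{\mathbb H_K}$ with $m_\theta=\EE[k(Z^0)-k(Z^1)]$. If $h_\theta(X)$ is almost surely differentiable at $\theta$, then $m_\theta$ is differentiable at $\theta$ by dominated convergence. Whenever $\mc D^r$ is differentiable at $\theta$, we thus have
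\begin{equation}\label{eq:grad-mmd}
\nabla\mc D^r(\theta)=\EE\big[\langle\Phi_r(m_\theta),k'(Z^0)\rangle\nabla h_\theta(X^0)-\langle\Phi_r(m_\theta),k'(Z^1)\rangle\nabla h_\theta(X^1)\big].
\end{equation}
If $r>1$ or $m_\theta\ne0$, both the differentiability and the formula follow from the chain rule. Otherwise $\theta$ minimizes $\mc D$, and both sides vanish. Evaluate the integrand in~\eqref{eq:grad-mmd} at one pair, and replace $\Phi_r(m_\theta)$ by the estimator $\Gamma$ of Lemma~\ref{lem:phi}, computed from further pairs. The result is unbiased, and its norm is at most $2\Lambda\|\Gamma\|\sup_z\|k'(z)\|$. Multiplication by $\lambda$ and thinning complete the proof.
\end{proof}

The proof of Theorem~\ref{thm:converse} rests on two lemmas. The first one shows that the mean of any batch estimator has a local expansion whose order is dictated by the moments of the estimator. For $s=2$ this is the differentiability statement behind the sequential information inequality~\cite{Wolfowitz}. The second lemma transfers the expansion to the directional derivatives of~$\|\cdot\|_\Psi$.

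\begin{lemma}[Local expansion of the mean]\label{lem:expansion}
Let $u$ be a bounded function of one sample with mean zero under a distribution $\PP_0$. For small $|t|$, let $\PP_t$ have density $1+tu$ with respect to $\PP_0$, and let $\EE_t$ refer to sampling from~$\PP_t$. Let $s\in(1,\infty)$, and let $(N,G)$ be a real-valued batch estimator such that $\EE_0[N]<\infty$ and $\EE_t|G|^s$ is bounded on a neighborhood of $t=0$. Then
\[
\EE_t[G]=\EE_0[G]+t\,c(u)+o(|t|^{2-2/s})\qquad\text{as }t\to0,
\]
where $c(u)=0$ for $s<2$ and $c(u)=\EE_0[G\sum_{i\le N}u_i]$ for $s\ge2$. Here $u_i$ is the value of $u$ at the $i$-th sample.
\end{lemma}
\begin{proof}
We may assume that $|u|\le1$ and $|t|\le\frac12$. Define
\[
S=\sum_{i\le N}u_i,\qquad \Xi=S^2+N,\qquad\Pi_t=\prod_{i\le N}(1+tu_i),\qquad R_t=\Pi_t-1-tS,\qquad B_t=\{t^2\Xi\le1\}.
\]
Thus $\Pi_t$ is the likelihood ratio of the stopped experiment. Wald's identities give $\EE_0[S]=0$ and $\EE_0[S^2]=\EE_0[\sum_{i\le N}u_i^2]\le\EE_0[N]$, so $\Xi$ is integrable. On $B_t$ we have $|\log\Pi_t-tS|\le t^2N$, and hence $|\log\Pi_t|\le2$ and $(\log\Pi_t)^2\le2t^2\Xi$. It follows that
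\begin{equation}\label{eq:R}
|R_t|\le Ct^2\Xi\qquad\text{on }B_t.
\end{equation}
Almost surely, $R_t/t^2$ converges to $\frac12(S^2-\sum_{i\le N}u_i^2)$, which has mean zero. Dominated convergence thus yields $\EE_0[R_t\one_{B_t}]=o(t^2)$. On the complement of $B_t$ we have $|tS|^b\le t^2\Xi$ for all $b\in[0,2]$, and so
\begin{equation}\label{eq:Bc}
\EE_0[|tS|^b\one_{B_t^c}]\le t^2\,\EE_0[\Xi\one_{B_t^c}]=o(t^2)\qquad\forall b\in[0,2].
\end{equation}
In particular, $B_t^c$ has probability $o(t^2)$ under $\PP_0$. The same holds under $\PP_t$, because
\[
\EE_t[\one_{B_t^c}]=1-\EE_0[\Pi_t\one_{B_t}]=\EE_0[(1+tS)\one_{B_t^c}]-\EE_0[R_t\one_{B_t}]=o(t^2).
\]

Let $q=s/(s-1)$, so that $2/q=2-2/s$, and decompose
\[
\EE_t[G]-\EE_0[G]=\EE_t[G\one_{B_t^c}]-\EE_0[G\one_{B_t^c}]+\EE_0[GR_t\one_{B_t}]+\EE_0[G\,tS\,\one_{B_t}].
\]
By H\"older's inequality, the first two terms are $o(|t|^{2/q})$. So is the third, because \eqref{eq:R} and dominated convergence give
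\[
\EE_0[|R_t|^q\one_{B_t}]\le Ct^2\,\EE_0\big[\Xi\min\{1,t^2\Xi\}^{q-1}\big]=o(t^2).
\]
If $s<2$, then $q>2$ and $\EE_0[|tS|^q\one_{B_t}]\le t^2\,\EE_0[\Xi\min\{1,t^2\Xi\}^{q/2-1}]=o(t^2)$, so the fourth term is $o(|t|^{2/q})$ as well. If $s\ge2$, then $q\le2$, and \eqref{eq:Bc} with $b=q$ shows that the fourth term equals $t\,\EE_0[GS]+o(|t|^{2/q})$.
\end{proof}

For $x,v\in\mc V$, let $\partial_v\|x\|_\Psi$ denote the two-sided derivative of $t\mapsto\|x+tv\|_\Psi$ at $t=0$, if it exists.

\begin{lemma}[Stability implies smoothness]\label{lem:embed}
Let $\rho(\mc D_\Psi)$ be $s$-stable with $s\in(1,\infty)$, and let $\mc W\subseteq\mc V$ be a finite-dimensional subspace. For all $x$ and $v$ in some neighborhood of $0$ in $\mc W$, there are $c_0\in\R$ and a linear functional $c$ on $\mc W$ such that, for each $y\in\mc W$,
\begin{equation}\label{eq:gamma}
\gamma(t):=\rho'(\|x+ty\|_\Psi)\;\partial_v\|x+ty\|_\Psi=c_0+t\,c(y)+o(|t|^{2-2/s})
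\end{equation}
as $t\to0$ along the values for which $\|x+ty\|_\Psi>0$ and the derivative exists. If $\gamma$ is defined and odd for all small $t\neq0$, then $c_0=0$.
\end{lemma}
\begin{proof}
Choose $R$ such that all elements of $\mc W$ are supported in $[-R,R]$. Choose an infinitely differentiable, compactly supported probability density $f$ with $f\ge\delta>0$ on $[-R,R]$. The function $w(z)=\int_{-\infty}^zv(z')\,\dd z'$ is also supported in $[-R,R]$, and $|x|,|w|\le\delta/2$ if $x$ and $v$ are close to~$0$. For small $|t|$, define $\PP_t\in\mc P_0$ as follows. Given $A=0$, let $X_2=0$, and let $X_1$ have density $f+x+ty$. Given $A=1$, let $X_2\in\{-1,1\}$, and let $X_1$ have the sub-probability density $\frac12(f\pm w)$ on the event $X_2=\pm1$. In class~$1$, the prediction $X_1+\theta X_2$ then has density
\[
\tfrac12(f+w)(z-\theta)+\tfrac12(f-w)(z+\theta)=f(z)-\theta v(z)+\mc O(\theta^2).
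\]
For $|\theta|\le1$ the remainder is uniform in $z$, has integral zero and vanishes outside a fixed compact set. Consequently, $\mc D(\theta)=\|x+ty+\theta v\|_\Psi+\mc O(\theta^2)$ under~$\PP_t$. For the values of $t$ in the statement, $\mc U'(0)$ therefore exists and equals $\gamma(t)$, and stability gives $\EE_t[G]=\gamma(t)$.

The density of $\PP_t$ with respect to $\PP_0$ is $1+tu$, where $u=y(X_1)/(f+x)(X_1)$ if $A=0$ and $|X_1|\le R$, and $u=0$ otherwise. This function is bounded, has mean zero and is linear in $y$, while $\PP_0$ does not depend on~$y$. Hence \eqref{eq:gamma} follows from Lemma~\ref{lem:expansion}. If $\gamma$ is odd, then $0=\gamma(t)+\gamma(-t)\to2c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We start with an observation. Suppose that the function $\gamma$ in~\eqref{eq:gamma} is odd and that $\gamma(t)/t^{r-1}\to b>0$ as $t\downarrow0$ for some $r\ge1$. Then $(r,s)$ is admissible. Otherwise we would have $r\ne2$ and $r-1\le2-2/s$, and \eqref{eq:gamma} with $c_0=0$ would give $c(y)\,t^{2-r}\to b$. This is impossible, because $c(y)\,t^{2-r}$ tends to $0$ or to $\pm\infty$.

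To prove~(a), choose a small $y\in\mc V$ with $\|y\|_\Psi>0$, and apply Lemma~\ref{lem:embed} with $x=0$ and $v=y$. Then $\gamma(t)=\lambda r\|y\|_\Psi^r\,|t|^{r-1}\sgn(t)$ for $t\neq0$, and the observation applies.

To prove~(b), let $x_1\in\mc V\setminus\{0\}$ be supported in $(0,1)$, and let $x_2=x_1(\cdot-1)$. These two functions have disjoint supports, and so do their antiderivatives. For $d_p$ with $p<\infty$ and for the total variation distance, take $x=x_1$ and $y=x_2$. For the Kolmogorov distance, take $x=x_1+x_2$ and $y=x_1-x_2$. In all cases
\[
\|x+ty\|_\Psi=\|x\|_\Psi\,(1+|t|^p)^{1/p},
\]
where we put $p=1$ for the total variation and Kolmogorov distances. As $\rho$ is strictly increasing, we can rescale $x_1$ so that $\rho'(\|x\|_\Psi)>0$ and Lemma~\ref{lem:embed} applies with $v=y$. For $t\ne0$ we then have
\[
\gamma(t)=\rho'(\|x+ty\|_\Psi)\,\|x\|_\Psi\,(1+|t|^p)^{1/p-1}\,|t|^{p-1}\sgn(t).
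\]
The observation shows that $(p,s)$ is admissible. As $s>1$, this excludes $p=1$.

The proof of~(c) follows the classical argument that a norm whose square is twice differentiable at the origin comes from an inner product. Let $\mc W\subseteq\mc V$ be two-dimensional, and let $E(y)=\|y\|_\Psi^2$ on~$\mc W$. We show that $E$ is a quadratic form, and we may assume that $E\not\equiv0$. The function $E$ is convex and vanishes only on a proper subspace. Hence the set $\mc W'$ of points at which $E$ is positive and differentiable is dense in~$\mc W$. It is also invariant under multiplication by non-zero scalars. Choose a basis $v_1,v_2$ of $\mc W$ so small that Lemma~\ref{lem:embed} applies with $x=0$ and $v=v_i$, and denote the resulting linear functionals by $c_1$ and~$c_2$. With $\kappa(z)=\rho'(z)/(2z)$, we have
\[
\gamma(t)=t\,\kappa(|t|\,\|y\|_\Psi)\,\partial_{v_i}E(y)\qquad\forall y\in\mc W',\ \forall t\ne0.
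\]
This function is odd, and $2-2/s\ge1$. Thus \eqref{eq:gamma} gives $\kappa(z)\,\partial_{v_i}E(y)\to c_i(y)$ as $z\downarrow0$. For $y=y_1v_1+y_2v_2\in\mc W'$, Euler's identity $2E(y)=\sum_iy_i\,\partial_{v_i}E(y)$ then yields
\[
\lim_{z\downarrow0}2\kappa(z)E(y)=y_1c_1(y)+y_2c_2(y).
\]
Hence $\kappa$ has a finite limit at zero, and this limit is positive by assumption. It follows that $E$ agrees with a quadratic form on $\mc W'$ and, by continuity, on~$\mc W$. This proves the parallelogram law on~$\mc V$.

Finally, let $\Psi$ be equicontinuous, and let $\mc M$ be the space of compactly supported finite signed measures with mass zero. As $\Psi$ is uniformly equicontinuous on compact sets, every $\mu\in\mc M$ is the $\|\cdot\|_\Psi$-limit of its mollifications, which lie in~$\mc V$, and also of its discretizations on finer and finer grids. The parallelogram law thus holds on~$\mc M$. By the Jordan--von Neumann theorem, $\|\mu\|_\Psi^2=\langle\mu,\mu\rangle$ for a positive semidefinite symmetric bilinear form on~$\mc M$. Let $\delta_z$ be the Dirac measure at $z$, and set $K(z,z')=\langle\delta_z-\delta_0,\delta_{z'}-\delta_0\rangle$. This kernel is positive semidefinite, and it is continuous because $\Psi$ is equicontinuous. The identity $\|\mu\|_\Psi^2=\iint K\,\dd\mu\,\dd\mu$ holds for finitely supported $\mu\in\mc M$ by bilinearity and extends to all of $\mc M$ by discretization. Hence $\mc D_\Psi$ is the MMD of~$K$ on compactly supported distributions.
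\end{proof}

\begin{thebibliography}{99}
\bibitem{Bellemare} M.~G. Bellemare, I.~Danihelka, W.~Dabney, S.~Mohamed, B.~Lakshminarayanan, S.~Hoyer, and R.~Munos. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.
\bibitem{BhandariBose} S.~K. Bhandari and A.~Bose. Existence of unbiased estimates in sequential binomial experiments. \emph{Sankhy\=a, Series A}, 52(1):127--130, 1990.
\bibitem{Binkowski} M.~Bi\'nkowski, D.~J. Sutherland, M.~Arbel, and A.~Gretton. Demystifying MMD GANs. In \emph{International Conference on Learning Representations}, 2018.
\bibitem{BGP} J.~H. Blanchet, P.~W. Glynn, and Y.~Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
\bibitem{CesaBianchi} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir. Online learning of noisy data with kernels. In \emph{Conference on Learning Theory}, 2010.
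\bibitem{Fatras} K.~Fatras, Y.~Zine, R.~Flamary, R.~Gribonval, and N.~Courty. Learning with minibatch Wasserstein: Asymptotic and gradient properties. In \emph{International Conference on Artificial Intelligence and Statistics}, pages 2131--2141, 2020.
\bibitem{GhadimiLan} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.
\bibitem{GodaKitade} T.~Goda and W.~Kitade. Constructing unbiased gradient estimators with finite variance for conditional stochastic optimization. \emph{Mathematics and Computers in Simulation}, 204:743--763, 2023.
\bibitem{Hu} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{Le} T.~Le. Convergence of empirical subgradients for optimal transport-based objectives. arXiv:2605.28134, 2026.
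\bibitem{McLeish} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods and Applications}, 17(4):301--315, 2011.
\bibitem{NacuPeres} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A):93--115, 2005.
\bibitem{Nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.
\bibitem{RheeGlynn} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5):1026--1043, 2015.
\bibitem{Ruschendorf} L.~R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139(11):3921--3927, 2009.
\bibitem{RTK} Y.~Rychener, B.~Ta\c{s}kesen, and D.~Kuhn. Metrizing fairness. arXiv:2205.15049, 2022.
\bibitem{SyedWang} Y.~Syed and G.~Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In \emph{International Conference on Machine Learning}, 2023.
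\bibitem{Wolfowitz} J.~Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics}, 18(2):215--230, 1947.
\end{thebibliography}
\end{document}
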